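# Policy Mirror Descent with Lookahead: How Fast Must the Step Sizes Grow?

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Mirror Descent with lookahead depth $h$ ($h$-PMD) was introduced by Protopapas and Barakat. They proved a dimension-free $\gamma^h$-linear rate under a step size condition that depends on the current iterate. We remove this condition and bound the last-iterate error for every step size sequence $(\eta_k)$ and every mirror map. The bound gives the full $\gamma^h$-rate whenever $\sum_k \eta_{k-1}/\eta_k<\infty$. For $h\ge2$ and entropy-like mirror maps, we show that this summability is also necessary, so no geometric schedule attains the rate. For geometric schedules $\eta_k=\eta_0q^k$, we locate the ratio needed for convergence up to an additive constant. It equals
$$q_\star=\frac{\gamma^{h+1}(2-\gamma^h)}{(1-\gamma)(1-\gamma^h)} .$$
If $q\ge q_\star+3$, then $h$-PMD converges linearly on every MDP, and we determine its worst-case rate to within $5/q$. If $q_\star>8$ and $2\le q\le q_\star-3$, then exact $h$-PMD can stay bounded away from optimality forever on a finite deterministic MDP. The upper bound for general schedules extends to inexact lookahead values.

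## 1 Introduction

Policy Mirror Descent (PMD) is a regularized form of Policy Iteration (PI) that includes the natural policy gradient method [9, 15]. Its step size controls the regularization, and PI is the limit of infinite steps. Johnson, Pike-Burke and Rebeschini [7] showed that PMD inherits the rate $\gamma^k$ of PI if each step size is large compared with the divergence between the current policy and a greedy one.

PI is faster when its improvement step looks $h$ transitions ahead: the rate becomes $\gamma^{hk}$ [4]. Protopapas and Barakat [12] brought this idea to PMD. Their main theorem gives the rate $\gamma^{hk}$ for $h$-PMD, again under an adaptive step size condition.

For the Kullback–Leibler (KL) divergence, the quantity in that condition is unbounded and depends on the whole run. The theorem therefore does not say which schedules fixed in advance achieve the rate. It also leaves open whether geometric schedules, the standard choice without lookahead [15], converge at all. We address both questions.

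- We bound the error of $h$-PMD for arbitrary step sizes and mirror maps (Theorem 4.1). The $\gamma^h$-rate follows whenever $\sum_k\eta_{k-1}/\eta_k<\infty$. For example, $\eta_k=(k!)^2$ works for every MDP, discount factor and depth.
- We prove that this condition is necessary when $h\ge2$, for every mirror map that keeps policies in the interior of the simplex (Theorem 4.2). No regularity of the schedule is assumed.
- For geometric schedules, we give nearly matching bounds on the rate (Theorem 4.3) and on the ratio needed for convergence (Theorem 4.4). With $\gamma=0.99$, $h=2$ and the KL divergence, every ratio from $2$ to $4969$ can fail to converge, while every ratio from $4976$ on converges.
- We extend Theorem 4.1 to estimated lookahead values (Theorem 5.1).

## 2 Preliminaries

**Notation.** We write $\Delta(\mathcal X)$ for the probability simplex over a finite set $\mathcal X$. Inequalities between vectors hold componentwise. A scalar added to a vector is added to each component.

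**Markov Decision Process (MDP).** An MDP has a finite state space $\mathcal S$, a finite action space $\mathcal A$ with $|\mathcal A|\ge2$, a transition kernel $P$, rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. A policy is a map $\pi:\mathcal S\to\Delta(\mathcal A)$. It induces a reward vector $r^\pi$ and a transition matrix $P^\pi$.

**Value functions and Bellman operators.** Let $\mathcal T^\pi V=r^\pi+\gamma P^\pi V$ and $\mathcal TV=\max_\pi\mathcal T^\pi V$. Their fixed points are $V^\pi$ and $V^\star$. We set $Q^\star=r+\gamma PV^\star$ and fix an optimal policy $\pi^\star$.

**Mirror maps.** A mirror map is a convex function $\phi$ of Legendre type on $\mathbb R^{\mathcal A}$ that is finite on $\Delta(\mathcal A)$ and differentiable at its points with positive entries. Its Bregman divergence is
$$D_\phi(p,p')=\phi(p)-\phi(p')-\langle\nabla\phi(p'),p-p'\rangle .$$
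We call $\phi$ *steep* if, for every $z\in\mathbb R^{\mathcal A}$, all entries of
$$\Psi(z):=\operatorname*{argmin}_{p\in\Delta(\mathcal A)}\{\langle z,p\rangle+\phi(p)\}$$
are positive. The negative entropy and the Tsallis maps $-\sum_ap_a^{\vartheta}$ with $0<\vartheta<1$ are steep. The squared Euclidean norm is not.

## 3 A Refresher on $h$-PMD

### 3.1 The Update and its Adaptive Guarantee

Fix $h\ge1$ and let $Q_h^\pi=r+\gamma P\mathcal T^{h-1}V^\pi$. Starting from a policy $\pi_0$ with positive entries, the algorithm computes
$$\pi_{k+1}(\cdot|s)=\operatorname*{argmax}_{p\in\Delta(\mathcal A)}\big\{\eta_k\langle Q_h^{\pi_k}(s,\cdot),p\rangle-D_\phi(p,\pi_k(\cdot|s))\big\}.$$
Throughout, we write
$$M=\gamma^h,\qquad e_k=\|V^\star-V^{\pi_k}\|_\infty .$$

The main result of [12] (Theorem 4.1 there) is the following. Let $c_k>0$, and suppose that $\eta_k\ge c_k^{-1}\max_sD_\phi(\mu_k(\cdot|s),\pi_k(\cdot|s))$ for a policy $\mu_k$ that is greedy for $Q_h^{\pi_k}$. Then
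$$e_k\le\gamma^{hk}\Big(e_0+\frac1{1-\gamma}\sum_{t=1}^k\frac{c_{t-1}}{\gamma^{ht}}\Big).\tag{1}$$

We will use the three-point inequality [3, Lemma 3.2; 15, Lemma 6]. It states that the iterates are well defined and that, for every state $s$ and every $p\in\Delta(\mathcal A)$,
$$\eta_k\langle Q_h^{\pi_k}(s,\cdot),\,p-\pi_{k+1}(\cdot|s)\rangle\le D_\phi(p,\pi_k(\cdot|s))-D_\phi(p,\pi_{k+1}(\cdot|s)).\tag{2}$$
It remains true if another vector replaces $Q_h^{\pi_k}(s,\cdot)$ in both the update and (2).

### 3.2 Schedules and their Worst-Case Error

A *schedule* is a sequence of positive ratios $q_k=\eta_k/\eta_{k-1}$, $k\ge1$. We measure the initial condition by
$$D_0=\max_s\max_{p\in\Delta(\mathcal A)}D_\phi(p,\pi_0(\cdot|s)),\qquad R_0=e_0+\frac{D_0}{\eta_0}.$$
For the KL divergence and uniform $\pi_0$, we have $D_0=\log|\mathcal A|$.

Given $\gamma$, $h$, $\mathcal A$, $\phi$ and a schedule, define
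$$\mathrm{Err}_k=\sup\frac{e_k}{R_0},$$
where the supremum is over all MDPs, all $\pi_0$ and all $\eta_0>0$. Rescaling $\eta_0$ has the same effect on the iterates as rescaling the rewards. One may therefore equivalently fix $\eta_0$ and allow rewards of any size. We say that the schedule *has the $\gamma^h$-rate* if $\mathrm{Err}_k=O(\gamma^{hk})$.

## 4 $h$-PMD with Non-Adaptive Step Sizes

Our upper bounds hold for every $h\ge1$ and every mirror map, and are proved in Appendix A. The lower bounds are proved in Appendix B under the following assumption.

**Assumption L.** The depth satisfies $h\ge2$, there are at least three actions, and $\phi$ is steep.

### 4.1 Convergence Analysis for Arbitrary Schedules

**Theorem 4.1 (Exact $h$-PMD with arbitrary step sizes).** Let $(\eta_k)$ be any positive sequence. Set $a_0=0$ and $a_k=(1+a_{k-1})/(\gamma^hq_k)$. For every $k\ge1$,
$$\|V^\star-V^{\pi_k}\|_\infty\le\gamma^{hk}\Big(e_0+\frac{2D_0}{(1-\gamma)\gamma^h\eta_0}\Big)\prod_{t=1}^{k-1}\Big(1+\frac{a_t}{1-\gamma}\Big).\tag{3}$$
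If $\sum_k1/q_k<\infty$, the product is bounded uniformly in $k$.

**Theorem 4.2 (Characterization of the $\gamma^h$-rate).** Under Assumption L, a schedule has the $\gamma^h$-rate if and only if
$$\sum_{k\ge1}\frac{\eta_{k-1}}{\eta_k}<\infty .$$
Moreover, every schedule satisfies $\mathrm{Err}_k\ge\frac12\gamma^{h(k+1)}$.

We comment on these two results.

- Bound (3) requires no condition on the iterates, and does not involve the number of states or a distribution mismatch coefficient. If $q_k\ge4k^2/((1-\gamma)\gamma^h)$, then $a_k\le(1-\gamma)/(2k^2)$ by induction, so the product is at most $e^{\pi^2/12}<3$.
- The necessary growth of $\log\eta_k$ is $k\log k$. Indeed, if $\sum_k1/q_k=C$, the AM–GM inequality gives $\eta_k\ge\eta_0(k/C)^k$. The choice $q_k=k\log^2(k+1)$ attains $\log\eta_k\sim k\log k$.
- For the KL divergence, one could instead enforce the hypothesis of (1) in advance, using the generic bound $D_0+\sum_{t<k}\eta_t/(1-\gamma)$ on the divergence. With the choice $c_k=\gamma^{2h(k+1)}$ of [12], this makes $\log\eta_k$ of order $k^2$.
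- Steepness cannot be dropped from Theorem 4.2. The Euclidean divergence is bounded, so (1) applies with $c_k$ proportional to $1/\eta_k$, and any constant ratio above $\gamma^{-h}$ suffices.

### 4.2 Geometric Schedules and the Critical Ratio

For $q>1$, let
$$\alpha=1-\frac1q,\qquad\sigma=\frac{\gamma M}{(1-\gamma)q},\qquad\tau=\frac1q+\frac{M}{(1-\gamma)(q-1)} .$$
Let $\lambda_+$ and $\lambda_-$ be the larger roots of, respectively,
$$(\lambda-M)(\lambda-\tau)=\sigma\qquad\text{and}\qquad(\lambda-M)(\lambda-\alpha\sigma)=\alpha^2\sigma .$$
Both exceed $M=\gamma^h$. Finally, let
$$q_\star=\frac{\gamma M(2-M)}{(1-\gamma)(1-M)} .$$

**Theorem 4.3 (Rate of geometric schedules).** Let $q>1$.

1. If $q\le q_1\le q_2\le\cdots$, then $e_k\le C\lambda_+^kR_0$ for all $k$, where $C$ depends only on $\gamma$, $h$ and $q$.
2. Under Assumption L, if $q_k=q$ for all $k$, then $\liminf_k\mathrm{Err}_k^{1/k}\ge\min\{1,\lambda_-\}$.
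3. If $q\ge q_\star+3$, then $\lambda_+-5/q\le\lambda_-\le\lambda_+<1$.

For fixed $\gamma$ and $h$, the two roots have the same expansion as $q\to\infty$:
$$\lambda_\pm=\gamma^h+\frac{\gamma}{(1-\gamma)q}+O(q^{-2}).$$
The first-order loss caused by a finite ratio is thus determined exactly.

In part 2, the hard MDP depends on $k$. The next result gives failure on a single MDP.

**Theorem 4.4 (Critical ratio).** Let $\eta_k=\eta_0q^k$ with $q>1$.

1. If $q\ge q_\star+3$, then $h$-PMD converges linearly on every MDP, for every mirror map, every $\pi_0$ and every $\eta_0$.
2. Suppose that Assumption L holds and that $\lambda_->1$. The latter is true whenever $q_\star>8$ and $2\le q\le q_\star-3$. Then there is a finite deterministic MDP such that, for every sufficiently large $\eta_0$, some initial policy with positive entries gives
$$\|V^\star-V^{\pi_k}\|_\infty\ge\tfrac12\qquad\text{for all }k\ge0 .$$

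For fixed $h\ge2$ and $\gamma\to1$, we have $q_\star\sim1/(h(1-\gamma)^2)$. In contrast, PMD without lookahead converges for all nondecreasing step sizes [8].

**Why lookahead can prevent convergence.** With a steep mirror map, the algorithm follows a weighted average of all past lookahead values. Consider a state with two exits and a slightly costly self-loop. The first exit has just deteriorated, and the second has just improved. Lookahead values the loop as "wait once, then take the better exit", so the loop has looked almost best at every iteration. Its average can therefore beat both exits. Once it is selected, the stationary policy waits forever. This spoils an exit of the next state, and the mistake travels around a ring.

## 5 Inexact $h$-PMD

Suppose now that the update uses an estimate $\hat Q_k$ in place of $Q_h^{\pi_k}$.

**Theorem 5.1 (Inexact $h$-PMD).** Suppose that $\|\hat Q_k-Q_h^{\pi_k}\|_\infty\le\varepsilon$ and $q_k\ge10/((1-\gamma)(1-\gamma^h))$ for all $k$. Then (3) holds with
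$$\frac{3\varepsilon}{(1-\gamma)(1-\gamma^h)}$$
added to its right-hand side.

The additive term is within a factor $3/2$ of the one obtained in [12] with adaptive step sizes. The proof is in Appendix C.

## 6 Related Work

**Policy Mirror Descent.** For $h=1$, Xiao [15] proved linear convergence under geometric step sizes, at a rate that depends on a mismatch coefficient. Ju and Lan [8] obtained distribution-free linear convergence with scheduled step sizes. Johnson et al. [7] proved the $\gamma$-rate with adaptive step sizes and a matching lower bound. They also showed that a bound with a prescribed constant forces certain step sizes to exceed a multiple of the current divergence. This is consistent with Theorem 4.1, whose constant differs and whose predetermined steps may exceed that quantity. More recent work treats temporal difference evaluation [11], value-based variants [6] and convergence of the policies themselves [10].

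**Multi-step policy improvement.** The closest work is that of Protopapas and Barakat [12], which builds on $h$-PI [4]. Our Lemma A.1 is theirs. Chelu and Precup [2] also analyze a lookahead update under adaptive step sizes. Efroni et al. [5] found that mixing a policy with a multi-step greedy policy need not improve it. Their result concerns one update of a different algorithm, but it anticipates the loss of monotonicity that we exploit. Winnicki et al. [14] study how much lookahead is needed under approximate evaluation. We are not aware of earlier work that characterizes the schedules with the $\gamma^h$-rate for $h\ge2$, or that identifies $q_\star$.

**Proof techniques.** Summing the three-point inequality is standard [9, 15], as is the view of KL regularization as averaging [13]. Our delay line (Lemma B.2) is in the spirit of the lower bound in [7]. A self-loop that travels along a chain appears in the classical worst case for approximate PI [1, Example 6.4]. There it is driven by adversarial evaluation errors. Here evaluation is exact, and the algorithm's own averaging drives it.

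## 7 Conclusion

Adaptive step sizes are not needed for the $\gamma^h$-rate of $h$-PMD. For $h\ge2$ and steep mirror maps, the exact requirement is summability of $\eta_{k-1}/\eta_k$. Geometric schedules are strictly slower and can fail until their ratio reaches about $q_\star$.

Some questions remain. We do not determine the exact transition within the window $q_\star\pm3$, nor the behavior for ratios close to $1$. Our lower bounds choose the initial policy and take $\eta_0$ large. It would be useful to know whether they persist from the uniform policy with a prescribed $\eta_0$ and rewards in $[0,1]$.

## Appendix A. Proofs for Section 4: Upper Bounds

### A.1 Auxiliary Lemmas

We work with the costs $c(s,a)=V^\star(s)-Q^\star(s,a)\ge0$. Let $B^\pi v=c^\pi+\gamma P^\pi v$ and $Bv=\min_\pi B^\pi v$, so that $\mathcal T(V^\star-v)=V^\star-Bv$. Define
$$\delta^\pi=V^\star-V^\pi,\qquad u^\pi=B^{h-1}\delta^\pi,\qquad L^\pi=c+\gamma Pu^\pi .$$
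Then $Q_h^\pi(s,a)=V^\star(s)-L^\pi(s,a)$.

The operator $B$ is monotone and preserves nonnegativity. Since $B\delta^\pi\le B^\pi\delta^\pi=\delta^\pi$, the sequence $(B^n\delta^\pi)_n$ is nonincreasing. Also $Bv\le\gamma P^{\pi^\star}v$, because $c^{\pi^\star}=0$. Hence
$$0\le Bu^\pi\le u^\pi\le\delta^\pi,\qquad u^\pi\le(\gamma P^{\pi^\star})^{h-1}\delta^\pi.\tag{4}$$

Along a run, write $\delta_k=\delta^{\pi_k}$, $u_k=u^{\pi_k}$ and $v_k=Bu_k=B^h\delta_k$. Set
$$\rho_k=\frac{\|B^{\pi_{k+1}}u_k-v_k\|_\infty}{1-\gamma},\qquad\Gamma_k=\sum_{t=0}^k\eta_t,\qquad E_k=\Big\|\sum_{t=0}^k\eta_t\delta_t\Big\|_\infty,$$
with $E_{-1}=0$. Thus $\rho_k$ measures how far $\pi_{k+1}$ is from being greedy. For every policy $\mu$, (4) gives
$$\sum_{t=0}^k\eta_t\gamma P^\mu u_t\le ME_k,\tag{5}$$
and summing (2) gives
$$\sum_{t=0}^k\eta_t\big(B^{\pi_{t+1}}u_t-B^\mu u_t\big)\le D_0.\tag{6}$$

**Lemma A.1** ([12, Lemma A.3], restated)**.** We have $\delta_{k+1}\le B^{\pi_{k+1}}u_k+\gamma\rho_k\le v_k+\rho_k$.

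*Proof.* Let $\pi=\pi_{k+1}$. By definition, $B^\pi u_k\le v_k+(1-\gamma)\rho_k$, which is the second inequality. Since $v_k\le u_k$,
$$\delta_{k+1}-u_k=(I-\gamma P^\pi)^{-1}(B^\pi u_k-u_k)\le\rho_k .$$
Applying $B^\pi$ to $\delta_{k+1}\le u_k+\rho_k$ gives the first inequality. ∎

The adaptive condition of [12] serves to force $\rho_k\le c_k/(1-\gamma)$. The next lemma replaces it by a bound on $\rho_k$ in terms of earlier errors.

**Lemma A.2.** For every $k\ge0$,
$$(1-\gamma)\eta_k\rho_k\le D_0+ME_{k-1}+M\sum_{t<k}\Gamma_t\rho_t .$$

*Proof.* Choose $\mu$ with $B^\mu u_k=v_k$. Since $B^{\pi_{t+1}}u_t\ge v_t$, inequality (6) gives
$$
\begin{aligned}
0\le\eta_k(B^{\pi_{k+1}}u_k-v_k)&\le D_0+\sum_{t<k}\eta_t(B^\mu u_t-v_t)\\
&=D_0+\sum_{t<k}\eta_t\gamma P^\mu(u_t-u_k)+\sum_{t<k}\eta_t(v_k-v_t).
\end{aligned}
$$
The first sum on the last line is at most $ME_{k-1}$, by (5) and $u_k\ge0$.

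For the second sum, Lemma A.1 and (4) give $\delta_{i+1}\le\delta_i+\rho_i$. Hence $\delta_k\le\delta_t+\sum_{i=t}^{k-1}\rho_i$. Applying $B^h$ yields $v_k-v_t\le M\sum_{i=t}^{k-1}\rho_i$. Multiplying by $\eta_t$ and summing over $t<k$ gives $M\sum_{i<k}\Gamma_i\rho_i$. ∎

### A.2 Proof of Theorem 4.1

Since $v_k\le Me_k$, the two lemmas imply
$$e_{k+1}\le Me_k+\rho_k,\qquad(1-\gamma)\eta_k\rho_k\le D_0+M\sum_{t<k}(\eta_te_t+\Gamma_t\rho_t).\tag{7}$$
We show that any two nonnegative sequences satisfying (7) obey (3). Let
$$X_k=e_0+\sum_{t<k}M^{-t-1}\rho_t,\qquad H_k=\sum_{t=0}^k\eta_tM^t,\qquad H_{-1}=0 .$$
The first inequality in (7) gives $e_k\le M^kX_k$. Since $\Gamma_tM^{t+1}\le H_t$,
$$\eta_te_t+\Gamma_t\rho_t\le(H_t-H_{t-1})X_t+H_t(X_{t+1}-X_t)=H_tX_{t+1}-H_{t-1}X_t .$$
The right-hand side telescopes, so the second inequality in (7) gives
$$(1-\gamma)\eta_kM^{k+1}(X_{k+1}-X_k)\le D_0+MH_{k-1}X_k.\tag{8}$$

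The numbers $H_{k-1}/(\eta_kM^k)$ satisfy the recursion defining $a_k$, so they equal $a_k$. Put $\tilde X_k=X_k+D_0/(M\eta_0)$. For $k\ge1$ we have $H_{k-1}\ge\eta_0$, and (8) gives
$$\tilde X_{k+1}\le\Big(1+\frac{a_k}{1-\gamma}\Big)\tilde X_k .$$
For $k=0$, (8) gives $\tilde X_1\le e_0+2D_0/((1-\gamma)M\eta_0)$. This proves (3).

If $\sum_k1/q_k<\infty$, then $Mq_k\ge2$ for large $k$, and for such $k$ we have $a_k\le\max\{1,a_{k-1}\}$. So $(a_k)$ is bounded. Hence $a_k=O(1/q_k)$ is summable and the product is bounded. ∎

### A.3 Proof of Theorem 4.3, Parts 1 and 3, and Theorem 4.4, Part 1

**Theorem 4.3, part 1.** Let $G_k=\sum_{t\le k}\eta_t\rho_t$. Lemma A.1, together with (5) and (6) for $\mu=\pi^\star$, gives
$$\sum_{t=0}^k\eta_t\delta_{t+1}\le D_0+ME_k+\gamma G_k .$$
The ratios are nondecreasing, so $\eta_{t+1}\le q_{k+1}\eta_t$ for $t\le k$. Therefore
$$E_{k+1}\le\eta_0e_0+q_{k+1}(D_0+ME_k+\gamma G_k).$$
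Since $\Gamma_t\le\eta_tq/(q-1)$, Lemma A.2 gives
$$(1-\gamma)(G_{k+1}-G_k)\le D_0+ME_k+\frac{Mq}{q-1}G_k .$$
Set $x_k=E_k/\eta_k$ and $z_k=(1-\gamma)G_k/\eta_k$. Dividing the last two inequalities by $\eta_{k+1}$ yields
$$x_{k+1}\le Mx_k+\frac{\gamma}{1-\gamma}z_k+R_0q^{-k},\qquad z_{k+1}\le\frac Mqx_k+\tau z_k+R_0q^{-k}.$$
Also $x_0,z_0\le R_0$.

Note that $\lambda_+>\tau>1/q$, and let $y=\gamma/((1-\gamma)(\lambda_+-\tau))$. By the definition of $\lambda_+$,
$$M+\frac{yM}{q}=\lambda_+,\qquad\frac\gamma{1-\gamma}+y\tau=y\lambda_+ .$$
Hence $x_{k+1}+yz_{k+1}\le\lambda_+(x_k+yz_k)+(1+y)R_0q^{-k}$. All $\delta_t$ are nonnegative, so $e_k\le x_k$. Unrolling the recursion gives
$$e_k\le(1+y)\Big(1+\frac1{\lambda_+-1/q}\Big)\lambda_+^kR_0 .$$

**Theorem 4.3, part 3.** The polynomial $(\lambda-M)(\lambda-\tau)-\sigma$ is negative at $M$. So $\lambda_+<1$ as soon as $(1-M)(1-\tau)>\sigma$. By the identity
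$$\frac{\gamma M}{(1-\gamma)(1-M)}+\frac M{1-\gamma}=q_\star+M,$$
this condition is equivalent to
$$q>1+q_\star+M+\frac{M}{(1-\gamma)(q-1)} .$$
If $q\ge q_\star+3$, then $q-1>q_\star+M>M/(1-\gamma)$. The last term is then below $1$, and the condition holds.

Next, $\lambda_+$ and $\lambda_-$ are the largest eigenvalues of
$$\begin{pmatrix}M&\sqrt\sigma\\ \sqrt\sigma&\tau\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}M&\alpha\sqrt\sigma\\ \alpha\sqrt\sigma&\alpha\sigma\end{pmatrix}.$$
Since $\tau=1/q+(\sigma+M/q)/\alpha$, the first matrix dominates the second entrywise, so $\lambda_-\le\lambda_+$. For $q\ge q_\star+3$ we have $\alpha>2/3$ and $\sigma=\frac{q_\star(1-M)}{q(2-M)}<1/2$. By Weyl's inequality,
$$\lambda_+-\lambda_-\le\frac{\sqrt\sigma}q+\tau-\alpha\sigma=\frac1q\Big(\sqrt\sigma+1+\frac M\alpha+\sigma\frac{1+\alpha}\alpha\Big)\le\frac5q .$$

Parts 1 and 3 of Theorem 4.3 together give part 1 of Theorem 4.4. ∎

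## Appendix B. Proofs for Section 4: Lower Bounds

Assumption L holds throughout this appendix.

### B.1 Reduction to Deterministic Policies

**Building blocks.** We specify each MDP by costs $c\in[0,1]$ and set $r=1-c$. Every state has an action of cost zero. Hence $V^\star=1/(1-\gamma)$, and $c$ agrees with the cost of Appendix A. There are three kinds of states.

- The *sink* is absorbing and has zero cost.
- The *decision states* are described in each construction. Any action not listed there costs $1$ and leads to the sink.
- Each decision state $x$ has a *corridor*, a path of $h-1$ states leading to $x$. In a corridor, all actions move forward at zero cost.

To move *toward* $x$ means to enter its corridor, and so to reach $x$ after exactly $h$ transitions. If an action moves toward $x$ with probability $p$ and to the sink otherwise, then for every policy $\pi$,
$$L^\pi(s,a)=c(s,a)+pM\delta^\pi(x)=c(s,a)+\gamma(P\delta^\pi)(s,a).\tag{9}$$

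**A fictitious past.** Let $w_t=\eta_t/\eta_0$ for $t\ge0$. We extend this sequence to $t<0$ by positive summable weights, to be chosen later. The initial policy will encode this past. For $n\in\mathbb Z$, set
$$W_n=\sum_{t\le n}w_t,\qquad\alpha_n=\frac{w_n}{W_n},\qquad\beta_n=1-\alpha_n=\frac{W_{n-1}}{W_n}.$$
For a sequence $(Y_t)$, we write $\bar Y_n=W_n^{-1}\sum_{t\le n}w_tY_t$.

**Lemma B.1.** Let $K\in\mathbb N\cup\{\infty\}$ and let $(\nu_k)_{0\le k\le K}$ be deterministic policies. Let $L_t(s,a)$, for integers $t<K$, be bounded nonnegative tables on the decision states, with $L_t=L^{\nu_t}$ for $t\ge0$. Suppose there is $\theta>0$ such that, for all $0\le k\le K$ and all decision states $s$,
$$\bar L_{k-1}(s,a)\ge\bar L_{k-1}(s,\nu_k(s))+\theta\qquad\text{for all }a\ne\nu_k(s).$$
Then for each $\eta_0$ there is an initial policy with positive entries such that
$$\sup_{k\le K}\|\delta^{\pi_k}-\delta^{\nu_k}\|_\infty\to0\qquad\text{as }\eta_0\to\infty .$$
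If $K$ is finite, then also
$$\mathrm{Err}_K\ge\frac{\|\delta^{\nu_K}\|_\infty}{\|\delta^{\nu_0}\|_\infty+W_{-1}\|\bar L_{-1}\|_\infty}.\tag{10}$$

For finite $K$, the hypothesis only requires each $\nu_k(s)$ to be the unique minimizer.

*Proof.* Let $\omega<\infty$ be the oscillation of $\phi$ on the simplex. If $p'=\Psi(z)$, then $p'$ has positive entries, so $\nabla\phi(p')+z$ is a constant vector. Thus, on the simplex,
$$D_\phi(p,p')=\phi(p)-\phi(p')+\langle z,p-p'\rangle.\tag{11}$$
Take $\pi_0(\cdot|s)=\Psi(\eta_0W_{-1}\bar L_{-1}(s,\cdot))$ at decision states, and $\Psi(0)$ elsewhere. By (11),
$$D_0\le\omega+\eta_0W_{-1}\|\bar L_{-1}\|_\infty .$$
By (11) and induction, at decision states,
$$\pi_k(\cdot|s)=\Psi\Big(\eta_0\Big[\sum_{t<0}w_tL_t(s,\cdot)+\sum_{0\le t<k}w_tL^{\pi_t}(s,\cdot)\Big]\Big).\tag{12}$$

Suppose the entry $a$ of a vector $z$ is below all other entries by at least $g>0$. Comparing $\Psi(z)$ with the vertex $a$ shows that $1-\Psi(z)_a\le\omega/g$.

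The maps $\pi\mapsto\delta^\pi$ and $\pi\mapsto L^\pi$ are uniformly continuous and depend only on the policy at decision states. So there is $\xi>0$ with the following property: if $\nu$ is deterministic and $\pi(\nu(s)|s)\ge1-\xi$ at all decision states, then $\|L^\pi-L^\nu\|_\infty\le\theta/4$.

Let $\eta_0$ be so large that $\xi':=2\omega/(\theta\eta_0W_{-1})\le\xi$. We claim that $\pi_k(\nu_k(s)|s)\ge1-\xi'$ for all $k\le K$ and all decision states $s$. Suppose this holds at all earlier iterations. Then $\nu_k(s)$ minimizes the bracket in (12) with margin at least
$$\theta W_{k-1}-2\cdot\tfrac\theta4W_{k-1}\ge\tfrac\theta2W_{-1},$$
which proves the claim at $k$. Letting $\eta_0\to\infty$ gives the uniform convergence. Together with the bound on $D_0$, it gives (10). ∎

### B.2 A Delay Line

**Lemma B.2.** For all $I\ge1$ and all integers $-1=n_0<n_1<\dots<n_I$,
$$\mathrm{Err}_{n_I}\ge\frac{M^I}{1+W_{-1}}\prod_{i=1}^I\frac{W_{n_{i-1}}}{W_{n_i-1}} .$$

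*Proof.* Set $d_0=1$, and successively choose $d_i$ with
$$Md_{i-1}\frac{W_{n_{i-1}}}{W_{n_i}}<d_i<Md_{i-1}\frac{W_{n_{i-1}}}{W_{n_i-1}} .$$
The decision states are $y_1,\dots,y_I$. At $y_i$, the action *step* is free and moves toward $y_{i-1}$, or to the sink if $i=1$. The action *exit* costs $d_i<1$ and leads to the sink.

Let $\nu_t$ exit at $y_i$ if $t\le n_i$, and step otherwise. For $t\ge0$ we have $\delta^{\nu_t}(y_i)=d_i\mathbf 1\{t\le n_i\}$. For all $t\in\mathbb Z$, define
$$L_t(y_i,\text{step})=Md_{i-1}\mathbf 1\{t\le n_{i-1}\},\qquad L_t(y_i,\text{exit})=d_i,$$
and give unlisted actions the entry $1$. By (9), $L_t=L^{\nu_t}$ for $t\ge0$.

The average for *step* at time $n$ is $Md_{i-1}\min\{1,W_{n_{i-1}}/W_n\}$. It is larger than $d_i$ for $n\le n_i-1$, and smaller for $n\ge n_i$. So Lemma B.1 applies with $K=n_I$ and gives $\mathrm{Err}_{n_I}\ge d_I/(1+W_{-1})$. Letting each $d_i$ approach its upper limit finishes the proof. ∎

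### B.3 A Travelling Self-Loop

A *cell* is a decision state $x$ with three listed actions. Two of them, *step* and *jump*, are of the form covered by (9). The third, *loop*, stays at $x$ and costs $(1-\gamma)d$ for some $d\le1$. The next lemma is where $h\ge2$ is needed.

**Lemma B.3.** Let $U=\min\{L^\pi(x,\text{step}),L^\pi(x,\text{jump})\}$. If $U\le d$, then
$$L^\pi(x,\text{loop})=(1-\gamma)d+\gamma U .$$

*Proof.* We must show that $u^\pi(x)=U$. Since $h\ge2$, we have $u^\pi(x)\le B\delta^\pi(x)$, which is at most $U$ by (9). Conversely, (4) gives
$$u^\pi(x)\ge Bu^\pi(x)\ge\min\{U,\ (1-\gamma)d+\gamma u^\pi(x),\ 1\}.$$
Hence $u^\pi(x)\ge\min\{U,d,1\}=U$. ∎

We now design a cell that selects its loop at exactly one iteration. Let $(f_t)_{t\in\mathbb Z}$ be positive and strictly increasing, let $F_k=\bar f_k$, and fix $m\in[1,1/M]$. Consider the condition
$$0\le F_k-m\beta_kF_{k-1}<f_k-\frac{1-\gamma}{\gamma\alpha_k}(f_{k+1}-F_k).\tag{13}$$

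**Lemma B.4.** Suppose that (13) holds at $k$. Then there is $b_k\in(0,f_k)$ for which the sequences
$$
\begin{aligned}
Y_t^{\rm step}&=f_t\mathbf 1\{t\le k\},\\
Y_t^{\rm jump}&=b_k+mf_t\mathbf 1\{t\le k-1\},\\
Y_t^{\rm loop}&=(1-\gamma)f_{k+1}+\gamma\min\{Y_t^{\rm step},Y_t^{\rm jump}\}
\end{aligned}
$$
have the following property. Among the three averages at time $n$, the unique smallest is $\bar Y_n^{\rm loop}$ if $n=k$, and $\bar Y_n^{\rm step}$ if $n\ne k$.

*Proof.* Let $b^*<f_k$ be the right-hand side of (13). Choose $b_k$ with $F_k-m\beta_kF_{k-1}<b_k<b^*$, and so close to $b^*$ that
$$\gamma w_k(b^*-b_k)<(1-\gamma)w_{k+1}f_{k+1}.\tag{14}$$

*Jump against step.* For $t\ne k$, we have $Y_t^{\rm jump}-Y_t^{\rm step}\ge b_k>0$. At time $k$,
$$\bar Y_k^{\rm jump}-\bar Y_k^{\rm step}=b_k+m\beta_kF_{k-1}-F_k>0 .$$
Hence $\bar Y_n^{\rm jump}>\bar Y_n^{\rm step}$ for all $n$.

*Loop against step.* The minimum in $Y_t^{\rm loop}$ equals $Y_t^{\rm step}$ for $t\ne k$, and equals $b_k$ for $t=k$. Write $\Lambda_n=\bar Y_n^{\rm loop}-\bar Y_n^{\rm step}$.

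- For $n<k$, we have $\Lambda_n=(1-\gamma)(f_{k+1}-F_n)>0$.
- For $n=k$, we have $\Lambda_k=(1-\gamma)(f_{k+1}-F_k)-\gamma\alpha_k(f_k-b_k)=-\gamma\alpha_k(b^*-b_k)<0$.
- For $n>k$, we have $W_n\Lambda_n=-\gamma w_k(b^*-b_k)+(W_n-W_k)(1-\gamma)f_{k+1}$, which is positive by (14). ∎

**Lemma B.5.** Suppose in addition that $f_0=1$, that $f_{t+1}\le f_t/M$ for all $t$, and that (13) holds for all $k\ge-1$. Then for every $K\ge0$,
$$\mathrm{Err}_K\ge\frac{M^Kf_K}{1+(1+1/M)W_{-1}} .$$

*Proof.* Take cells $x_0,\dots,x_K$, and let $x_{-1}$ and $x_{-2}$ denote the sink. The actions at $x_j$ are as follows.

- *Step* is free and moves toward $x_{j-1}$.
- *Jump* costs $M^jb_{j-1}$. It moves toward $x_{j-2}$ with probability $mM$, and to the sink otherwise.
- *Loop* costs $(1-\gamma)M^jf_j$.

All costs lie in $[0,1]$, because $M^jf_j\le1$ for $j\ge0$.

For $0\le t\le K$, let $\nu_t$ loop at $x_t$ and step at every other cell. Then
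$$\delta^{\nu_t}(x_j)=M^jf_t\mathbf 1\{t\le j\}.$$
For all $t$, define $L_t(x_j,\cdot)=M^jY_t$, where $Y_t$ is the triple of Lemma B.4 for $k=j-1$. Unlisted actions get the entry $1$, which exceeds every entry of *step*. By (9), and by Lemma B.3 with $d=M^jf_j$, we have $L_t=L^{\nu_t}$ for $0\le t\le K$.

By Lemma B.4, the unique minimizer of $\bar L_{t-1}(x_j,\cdot)$ is *loop* if $t=j$, and *step* otherwise. So Lemma B.1 applies. We have $\|\delta^{\nu_0}\|_\infty=1$ and $\|\delta^{\nu_K}\|_\infty=M^Kf_K$. For $t<0$, the entries of $L_t$ are at most $1+1/M$. The result follows from (10). ∎

### B.4 Proof of Theorem 4.2

Sufficiency follows from Theorem 4.1. For the other claims, set $w_t=2^t$ for $t<0$, so that $W_{-1}=1$. Lemma B.2 with $n_i=i-1$ gives $\mathrm{Err}_k\ge M^{k+1}/2$.

Now suppose that $\sum_k1/q_k=\infty$, and let $a=\inf_{k\in\mathbb Z}\alpha_k$. We show that $M^{-k}\mathrm{Err}_k$ is unbounded.

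**Case 1: $a=0$.** Since $\alpha_k=1/2$ for $k\le0$, there is an infinite set $Z\subset\mathbb N$, with no two consecutive elements, on which $\beta_k\ge\sqrt M$. Let $n_0<n_1<\cdots$ enumerate $\{-1,0,1,\dots\}\setminus Z$.

The factor $W_{n_{i-1}}/W_{n_i-1}$ equals $\beta_{n_i-1}$ if $n_i-1\in Z$, and equals $1$ otherwise. Let $z$ be the number of elements of $Z$ below $n_I$, so that $I=n_I+1-z$. Lemma B.2 gives
$$M^{-n_I}\mathrm{Err}_{n_I}\ge\tfrac12M^{1-z/2},$$
which tends to infinity with $I$.

**Case 2: $a>0$.** Choose $\kappa>0$ with $\kappa<\gamma a^2/(1-\gamma)$ and $1+\kappa\le1/M$. Set $m=1$ and $f_0=1$, and let
$$f_{k+1}=(1+\kappa\beta_k)f_k\qquad(k\in\mathbb Z).$$
Define $\zeta_k=(f_{k+1}-F_k)/(\beta_kf_k)$. Since $F_k=\alpha_kf_k+\beta_kF_{k-1}$,
$$\zeta_k=\kappa+\frac{f_k-F_{k-1}}{f_k}\le\kappa+(1-a)\zeta_{k-1}.$$
The equality shows that $\zeta_k\le\kappa+1$. Taking suprema in the inequality then gives $\zeta_k\le\kappa/a$.

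As $F_k-\beta_kF_{k-1}=\alpha_kf_k>0$, condition (13) reduces to $(1-\gamma)\zeta_k<\gamma\alpha_k$. This holds by the choice of $\kappa$. Lemma B.5 gives
$$M^{-K}\mathrm{Err}_K\ge\frac1{2+1/M}\prod_{k=0}^{K-1}(1+\kappa\beta_k).$$
For $k\ge1$, we have $\beta_k\ge w_{k-1}/(w_{k-1}+w_k)=1/(1+q_k)$. This is not summable, so the product diverges. ∎

### B.5 Proof of Theorem 4.3, Part 2

Take $w_t=q^t$ for all $t\in\mathbb Z$. Then $\alpha_k=\alpha$ and $\beta_k=\beta:=1/q$.

Lemma B.2 with $I=1$ and $n_1=k$ gives $\mathrm{Err}_k\ge M\beta^k/(1+W_{-1})$. This settles the case $\lambda_-\le\beta$.

Otherwise, take any $\lambda\le1$ with $\max\{M,\beta\}<\lambda<\lambda_-$. Set $f_t=(\lambda/M)^t$ and $m=1/M$. Summing a geometric series gives $F_k=\alpha\lambda f_k/(\lambda-\beta M)$. Therefore
$$F_k-m\beta F_{k-1}=\frac{\alpha(\lambda-\beta)}{\lambda-\beta M}f_k>0,\qquad f_{k+1}-F_k=\frac{\lambda(\lambda-M)}{M(\lambda-\beta M)}f_k .$$
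After substitution, the second inequality in (13) becomes $\lambda(\lambda-M)<\alpha\sigma(\lambda-M+\alpha)$, that is,
$$(\lambda-M)(\lambda-\alpha\sigma)<\alpha^2\sigma .$$
This holds because $M<\lambda<\lambda_-$. Lemma B.5 gives $\liminf_k\mathrm{Err}_k^{1/k}\ge\lambda$. Letting $\lambda$ increase to $\min\{1,\lambda_-\}$ finishes the proof. ∎

### B.6 Proof of Theorem 4.4, Part 2

**The range of ratios.** We have $\lambda_->1$ exactly when $1-M<\alpha\sigma(1-M+\alpha)$. Since $1-M+\alpha\ge\alpha(2-M)$, it suffices that $1-M<\alpha^2\sigma(2-M)$. This is equivalent to
$$q_\star>\frac{q^3}{(q-1)^2}=q+2+\frac3{q-1}+\frac1{(q-1)^2}.$$
For $q\ge5$, the right-hand side is below $q+3$. For $2\le q\le5$, it is at most $8$, by convexity and its values at the endpoints. So $\lambda_->1$ whenever $q_\star>8$ and $2\le q\le q_\star-3$.

**A stationary cell.** Assume that $\lambda_->1$. Section B.5 then applies with $\lambda=1$, so (13) holds for $w_t=q^t$, $f_t=M^{-t}$ and $m=1/M$. Lemma B.4 at $k=-1$ provides $b\in(0,M)$ and the triple
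$$
\begin{aligned}
Y_t^{\rm step}&=M^{-t}\mathbf 1\{t\le-1\},\\
Y_t^{\rm jump}&=b+M^{-t-1}\mathbf 1\{t\le-2\},\\
Y_t^{\rm loop}&=1-\gamma+\gamma\min\{Y_t^{\rm step},Y_t^{\rm jump}\}.
\end{aligned}
$$
The unique minimizer of $\bar Y_n$ is *loop* for $n=-1$, and *step* for all other $n$.

As $n\to\pm\infty$, the triple $\bar Y_n$ tends to $(0,b,1-\gamma)$, which also has a unique minimizer. So the margins are bounded below, uniformly in $n\in\mathbb Z$, by some $2\theta>0$. We may assume that $\theta\le1-M$.

**The ring.** Take $N\ge8$ cells $x_j$, indexed modulo $N$, with the following deterministic actions.

- *Step* is free and moves toward $x_{j-1}$.
- *Jump* costs $b$ and moves toward $x_{j-2}$.
- *Loop* costs $1-\gamma$.

For every $t\in\mathbb Z$, let $\nu_t$ loop at $x_t$ and step elsewhere, and put $L_t=L^{\nu_t}$. Then
$$\delta^{\nu_t}(x_j)=M^{(j-t)\bmod N}.$$
By (9),
$$L_t(x_0,\text{step})=M^{1+((-1-t)\bmod N)},\qquad L_t(x_0,\text{jump})=b+M^{1+((-2-t)\bmod N)}.$$
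The entry for *loop* is given by Lemma B.3 with $d=1$.

For $|t|\le3N/4$, each of these three entries differs from the corresponding entry of $Y_t$ by at most $M^{N/4-1}$. For all $t$, the entries of both triples lie in $[0,2]$. If $|n|\le N/2$, the times $t<-3N/4$ carry total weight at most $q^{-N/4}$ in the average at $n$. Hence, on the three listed actions,
$$\|\bar L_n(x_0,\cdot)-\bar Y_n\|_\infty\le M^{N/4-1}+2q^{-N/4}\qquad(|n|\le N/2).$$

Fix $N$ so large that this is at most $\theta/2$. For $|n|\le N/2$, the minimizer of $\bar L_n(x_0,\cdot)$ is then *loop* if $n=-1$ and *step* otherwise, with margin at least $\theta$. This includes the unlisted actions, whose entry $1$ exceeds that of *step* by at least $1-M$.

The weights are geometric and the ring is invariant under rotation. So $\bar L_n(x_j,\cdot)$ depends only on $(n-j)\bmod N$, and the range $|n|\le N/2$ covers every residue. The hypothesis of Lemma B.1 therefore holds with $K=\infty$.

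Since $\|\delta^{\nu_k}\|_\infty=1$ for all $k$, we conclude that $e_k\ge1/2$ for all $k$ once $\eta_0$ is large enough. ∎

## Appendix C. Proof for Section 5: Inexact $h$-PMD

Define all quantities of Appendix A using the true lookahead values. Lemma A.1 does not use the update rule, so it still holds. Applying (2) to $\hat Q_t$ adds $2\varepsilon\Gamma_k$ to the right-hand side of (6). Hence (7) holds with $D_0+2\varepsilon\Gamma_k$ in place of $D_0$.

Let
$$q=\frac{10}{(1-\gamma)(1-M)}\ge10,\qquad\rho^\circ=\frac{3\varepsilon}{1-\gamma},\qquad e^\circ=\frac{\rho^\circ}{1-M}=\frac{3\varepsilon q}{10}.$$
Since all ratios are at least $q$,
$$\Gamma_k\le\frac{10}9\eta_k,\qquad\sum_{t<k}\eta_t\le\frac{10}{9q}\eta_k,\qquad\sum_{t<k}\Gamma_t\le\frac{100}{81q}\eta_k .$$
Using $\rho^\circ\le e^\circ$, we obtain
$$2\varepsilon\Gamma_k+M\sum_{t<k}(\eta_te^\circ+\Gamma_t\rho^\circ)\le\Big(\frac{20}9+\frac13+\frac{10}{27}\Big)\varepsilon\eta_k\le(1-\gamma)\eta_k\rho^\circ .$$
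Also $e^\circ=Me^\circ+\rho^\circ$.

It follows that the sequences $\max\{e_k-e^\circ,0\}$ and $\max\{\rho_k-\rho^\circ,0\}$ satisfy the unperturbed system (7). By Section A.2, $e_k-e^\circ$ is at most the right-hand side of (3). This proves Theorem 5.1. ∎
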